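# Universal Online Caching with Little Memory and No Training Period

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study demand paging when the requests come from an unknown Markov chain and the benchmark is the optimal online algorithm that knows the chain. We give a polynomial-time algorithm that remembers only $O(k\log^3 k)$ page names, where $k$ is the cache size. Its expected number of faults is within an absolute constant factor of the benchmark on *every* Markov chain and for *every* number of requests. Starting from an empty cache there is no additive term, and nothing depends on the number of pages or on a mixing time.

We also determine, up to polylogarithmic factors, the memory needed for a ratio close to one. On irreducible chains with $N\gg k$ pages, an asymptotic ratio $1+\varepsilon$ is attainable with $(\log k/\varepsilon)^{O(1)}$ words per page, while the ratio $1.1$ already requires $\Omega(N)$ bits.

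**Keywords:** Online Computation; Caching; Universal Algorithm; Markov Source; Space Complexity.

## 1 Introduction

A universal algorithm must discover its source while serving it. This takes time, and it takes memory. For a cache both costs matter: the working set may change before any statistics converge, and the bookkeeping should be comparable in size to the cache directory.

In the caching problem there are $N$ pages and a cache that holds $k$ of them. A request for an absent page is a *fault*. That page must be brought in, and another is evicted if the cache is full. The requests are random, and we compare with *ON*, the best online algorithm that knows their distribution.

Pandurangan and Szpankowski [14] combined pattern matching with the dominating-distribution algorithm (DOM) of Lund, Phillips and Reingold [10]. They obtained the ratio $4+o(1)$ for mixing sources without knowing the source. Their algorithm stores the entire past, and the time at which the guarantee takes effect depends on the source. They asked what can be achieved in less space, for instance with a sliding window or a fixed database, and whether the performance of *ON* can be approached.

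For Markov sources we show that there are two regimes.

1. **A constant ratio needs neither a training period nor a model of the source.** One algorithm with $O(k\log^3k)$ words of memory is $O(1)$-competitive with *ON* on all Markov chains and at all horizons (Theorem 4.1). The chain may be reducible, transient or countably infinite.
2. **A ratio near one needs memory about linear in $N$.** Polylogarithmically many words per page give the ratio $1+\varepsilon$ (Theorem 4.2), although the chain has about $N$ parameters per page. The ratio $1.1$ requires $\Omega(N)$ bits (Theorem 4.3).

The first result rests on two ideas. First, an eviction need not be decided at the page where the fault occurs. At constant cost it can wait until a randomly chosen *marker* page is requested, so statistics are needed for only $O(\log^2k)$ pages. Second, the total loss from learning these statistics is $O(k)$, and they are discarded only after *ON* has itself paid $\Omega(k)$.

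For the second result, we store a sampled future for every page using $O(\log k)$ words per page. We then split the pages at random into groups, each of which has to plan only polylogarithmically many decisions ahead.

Section 2 reviews earlier work. Section 3 describes the two algorithms, Section 4 states and proves the theorems, and Section 5 lists open questions.

## 2 Background and Related Work

Against the optimal *offline* algorithm the best ratio is $k$ for deterministic algorithms [16] and $\Theta(\log k)$ for randomized ones. The latter is attained by MARKER [4]. As far as we know, $O(\log k)$ was also the best ratio against *ON* known to hold uniformly over unknown chains and horizons, even with unlimited memory.

For a *known* chain, Karlin, Phillips and Raghavan [8] gave an efficient algorithm with constant ratio against *ON*. Lund et al. [10] proved the ratio 4 for DOM. Pabbaraju and Vakilian [13] improved this to 2, which Vakilian [17] showed to be tight for that family of algorithms.

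For an *unknown* chain, earlier guarantees are asymptotic or assume prior training. Besides [14], it is shown in [13] that DOM has ratio close to 2 once the transition matrix has been estimated from a sample of size quadratic in $N$. Coester and Tudose [1] learn nearly optimal policies for metrical task systems driven by an unknown chain. For caching, their bounds grow with the number of cache configurations. Merhav et al. [11] treat universal strategies for losses with memory, and Joshi and Sinha [7] treat universal caching with prefetching. So it is not new that near-optimal caching can be learned with enough resources. The content of Theorem 4.2 is its memory bound.

The closest relative of Theorem 4.1 is due to Fiat and Mendel [5]. With $O(k\log N)$ bits they match, within a constant factor, the best worst-case ratio on an unknown undirected access graph. Theorem 4.1 is a counterpart for Markov chains, proved by a different method.

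Several of our tools are borrowed. Sampling the continuations of a marker comes from [6, 14]. Lemmas 3.1 and 4.3 adapt the dominating distribution and the charging argument of [10]. Lemma 3.2 adapts the analysis of MARKER [4]. Our tables combine the stitching of short walks [3] with random ranks as in [2, 15]. Planning from samples goes back to [9], and the information bound in Theorem 4.3 is the one used for random access codes [12].

## 3 The Caching Algorithms

All caches start empty. *Memory* means what is retained between requests. A *word* holds the name of a page or state, or a counter of logarithmic length.

A *schedule* is an online sequence of finite sets $C_t$, of any size, such that $C_t$ contains the request $X_t$. Its cost is the number of *loads*, $\sum_t|C_t\setminus C_{t-1}|$. Inserting intermediate sets between requests can only raise this count, so we do so freely.

A schedule with $|C_t|\le k$ yields a caching algorithm: on a fault with a full cache, evict a page outside $C_t$. The number of pages of $C_t$ missing from the real cache rises only with loads and falls with every fault. Hence there are no more faults than loads, and it suffices to design schedules.

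Cut the requests greedily into *phases*, that is, maximal intervals with at most $k$ distinct pages. In a phase other than the first, let $h\ge1$ be the number of *new* pages, those not requested in the preceding phase. The two phases together contain $k+h$ pages, so every algorithm faults at least $h$ times in them. Thus, over any initial run of phases,
$$\sum h\le 2\cdot(\text{number of faults of any algorithm}).\tag{1}$$

The *record* at time $t$ lists the first $k+1$ distinct pages of $X_{t+1},X_{t+2},\dots$ in order of appearance. It is shorter if fewer pages ever appear, and it is *complete* once it has $k+1$ entries. Page $p$ *precedes* $q\ne p$ in a record if $p$ appears and $q$ does not appear before it. No page precedes itself.

A distribution on pages is *$\sigma$-spread* if no page has mass above $1/\sigma$. For a function $P$ on pairs, put $P(\mu,\nu)=\sum_{p,q}\mu(p)\nu(q)P(p,q)$. DOM evicts according to the case $\sigma=1$ of the following lemma.

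**Lemma 3.1** *Let $\tilde P(p,q)+\tilde P(q,p)\le1$ for all $p,q$ in a finite set of at least $\sigma$ pages. On this set there is a $\sigma$-spread $\mu$ with $\tilde P(\mu,\nu)\le1/2$ for every $\sigma$-spread $\nu$. It can be found by a linear program of polynomial size.*

**Proof.** We have $\tilde P(\nu,\nu)\le1/2$ for every $\nu$, so the minimax theorem applies. Dualizing the maximum over $\nu$ gives the linear program. ∎

We also need a way to shrink an oversized schedule. Consider an interval in which at most $K$ distinct pages are requested, and a schedule $C$ that enters it with the set $C_0$.

- Let $a_t$ be the largest value of $(|C_u|-K)^+$ over the requests $u\le t$ of the interval.
- Let $O_t$ be the set of pages of $C_0$ that have been neither requested nor dropped by $C$ since the interval began.
- Order $C_0$ at random, and call the first $\min(a_t,|O_t|)$ pages of $O_t$ *hidden*.

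The schedule *trimmed to $K$* consists of the unhidden pages of $O_t$ and those pages of $C_t$ that have been requested in the interval. At the end of the interval it is restored to $C$.

**Lemma 3.2** *The trimmed schedule has at most $K$ pages at every request. Let $a$ be the final value of $a_t$. Given the requests and $C$, its expected cost, including the restoration, exceeds that of $C$ by at most*
$$2\sum_{u=1}^{|C_0|}\min(1,a/u).$$
*The excess is at most $2a$ if $C$ loads a page only when it is requested, $C$ always has at least $k$ pages, and at most $k/2$ distinct pages are requested.*

**Proof.** Either $a_t$ pages of $C_t$ are hidden, or only requested pages remain. This gives the size bound.

A hidden page stays hidden while it is in $O_t$. Hence each load of the trimmed schedule is a possibly postponed load of $C$, a request to a hidden page, or the restoration of one of at most $\min(a,|C_0|)$ hidden pages.

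A request to a page of $O_{t-1}$ finds it hidden with probability at most $\min(1,a/|O_{t-1}|)$. The sizes $|O_{t-1}|$ at such requests are distinct, which gives the first bound. Under the additional hypotheses there are at most $k/2$ such requests and $|O_{t-1}|\ge k/2$, which gives the second. ∎

Put $\varphi(a)=a(1+\ln(k/a))$ for $0<a\le k$, with $\varphi(0)=0$ and $\varphi(a)=k$ for $a>k$. This function is concave and nondecreasing. For $|C_0|=k$ the first bound of Lemma 3.2 is at most $2\varphi(a)$.

We now state the first algorithm. Assume $k\ge5$, since for smaller $k$ LRU has a constant ratio. Let
$$\gamma=\tfrac1{600},\qquad M=\lceil\gamma^{-1}\ln k\rceil,\qquad R=\lceil(2+\ln k)^2\rceil,$$
$$m_i=\min\{\lfloor (i-1)/2\rfloor,M\},\qquad \sigma_i=\lceil ke^{-\gamma m_i}\rceil .$$

**Sampled Marker Algorithm (SM):**

1. *Windows.* In the first phase, load on demand. Group the later phases into *windows*. A window closes with the first phase that brings the sum of $h$ over the window above $k/20$. When a window opens, let $B$ be the set of $k$ pages of the preceding phase. Discard all old records, and draw *markers* $w_1,\dots,w_R$ independently and uniformly from $B$.

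2. *Sampling.* For each marker $w$ collect up to $M$ records. The first is taken at the first request to $w$ in the window. Each later one is taken at the first request to $w$ at or after the completion of the previous one. In the $i$th phase of the window, $\tilde P_w(p,q)$ is the fraction of the first $m_i$ records in which $p$ precedes $q$.

3. *Rounds.* At the start of the $i$th phase, set a virtual cache $C$ to the pages of the preceding phase, and set $Y=0$. Every requested page is added to $C$. Cut the phase into *rounds*. A round ends once it contains $\lfloor k/2\rfloor$ distinct pages, or when the phase ends. At the start of a round put
$$y=|C|-k,\qquad s=\max\{s'\in\{0,\dots,k\}:\varphi(s')\le\varphi(\sigma_i-1)+Y\}.$$
If $y>2s$, the round is *active*, and $y$ is added to $Y$.

4. *Evictions.* The $j$th active round of the phase uses $w=w_j$. If $w$ is requested in the round, and has $m_i$ complete records at its first such request, evict $\lceil y/2\rceil$ pages from $C$ at that moment, one after another. Draw each from the distribution of Lemma 3.1 for $\tilde P_w$ and $\sigma_i$ on the current set $C\setminus\{w\}$.

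5. *Trimming.* In each round trim $C$ to $k+2s$. In each phase trim the resulting schedule to $k$, and follow it.

No round is active when $m_i=0$, and Lemma 4.1 shows that $R$ markers suffice. The records occupy $RM(k+1)=O(k\log^3k)$ words, and everything else occupies $O(k)$ words. The time per request is polynomial in $k$.

The second algorithm works in a more general setting. It observes a Markov chain of *states* $U_t$, and $X_t$ is a function of $U_t$. Each entry of a record now also carries the state at which that page first appeared.

For $0<\varepsilon\le1/2$ and large absolute constants $K_1,K_2$, put
$$\Lambda=\lceil\ln(ek/\varepsilon)\rceil,\quad L=\lceil1/\varepsilon\rceil,\quad \delta=\frac{\varepsilon}{L\Lambda},\quad b=\lceil K_1\Lambda/\delta^2\rceil,\quad \Pi=10\Lambda b,\quad J=\lceil\log_2(k+1)\rceil,$$
$$D=\lceil2\Pi/\varepsilon\rceil+1,\quad T=L+2b\lceil1+\log_2(Lk)\rceil,\quad m=\lceil K_2(TD\Pi/\varepsilon)^2D\Lambda\rceil .$$
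All the integers here are polynomial in $\Lambda/\varepsilon$.

**Fixed Database Algorithm (FD):**

1. *Tables.* While serving requests by LRU, build $TDm$ *tables*, one after another. For each table give the states independent ranks in $\{0,\dots,J\}$, with $\Pr(\text{rank}\ge j)=2^{-j}$. Perform consecutive sweeps $j=0,\dots,J$, each beginning at a visit to $U_1$.

   In sweep $j$, after the first visit to each state $v$ of rank $j$, list the distinct pages requested. Stop when the list has $k+1$ entries or a state of rank above $j$ has been visited. In the latter case store a pointer to that state. The sweep ends when all its lists are finished.

   The table's record $F(v)$ is obtained on demand: concatenate the lists along the pointers from $v$, delete repeated pages, and keep $k+1$ entries.

   Let $S$ be the number of states seen so far. If the total length of the lists exceeds $(\Lambda/\varepsilon)TDmS(J+2)$, discard them and run MARKER. Whenever a previously unseen state appears, restart the whole algorithm.

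2. *Epochs and groups.* Give each page a uniformly random label of $\lceil\log_2(Lk)\rceil$ bits. At the next visit to $U_1$, start counting phases afresh. Beginning at a phase chosen uniformly from $\{2,\dots,L+1\}$, form *epochs* of $L$ phases. Use LRU until then.

   In an epoch, let $W_t$ consist of the pages of the phase preceding the epoch and all pages requested since, and let $d_t=|W_t|-k$. If $d_t<2b$, put $G=1$ and $\kappa=d_t$. Otherwise let $G$ be the power of two with $b\le d_t/G<2b$, and put $\kappa=\lfloor(1-\delta)d_t/G\rfloor$.

   The first $\log_2G$ label bits divide the pages into $G$ *groups*. A new *stage* opens at each request that opens a phase or changes $(G,\kappa)$. An epoch has at most $T$ stages.

3. *Decisions.* Each group has a set $H$ of *holes*, empty when the epoch opens. A requested page leaves $H$. When a group splits, each half inherits its own holes. A group makes a *decision* at the first request of each stage, and at each later request in the stage to one of its holes. It replaces $H$ by a set $H'$ in one of two ways.
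   - It chooses between $\kappa$ and $2b$ of its pages in $W_t\setminus\{X_t\}$, at price $|H'\setminus H|$.
   - It *resigns*, choosing $H'=\emptyset$ at price $\Pi$. This is compulsory at its $D$th decision in a stage.

   At the end of the epoch it also pays one unit for each hole that was requested in the last phase.

4. *Planning.* The *position* $x$ of a decision consists of the group, the stage number, the decision's number within the stage, $U_t$, $W_t$, the phase number within the epoch, and the pages seen in the phase.

   Given $x$ and $H'$, the record $\rho$ at time $t$ determines the group's next decision, or the end of the epoch. Indeed, each relevant event is the first appearance of a page after $t$, and the phase ends within the record. Define $\Phi(x,H',\rho)$ to be
   - $V(x',H'')$, if the next decision is in the same stage, at position $x'$ with holes $H''$;
   - the sum of $V(x',H'')-V(x',\emptyset)$ over the group or its two halves, if a new stage of the epoch opens first;
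   - the final payment, if the epoch ends first.

   Reserve $m$ tables $F_1,\dots,F_m$ for each pair (stage number, decision number). By backward recursion on this pair, define
$$Q(x,H')=\frac1m\sum_{r=1}^m\Phi\big(x,H',F_r(U_t)\big),\qquad V(x,H)=\min_{H'}\big[\text{price}+Q(x,H')\big].$$
   Every group always chooses a minimizer.

5. *Trimming.* Let $C_t$ be $W_t$ minus all holes. Trim it to $k$ in each phase, and follow the result. At the end of the epoch, reset it to the pages of the last phase.

The values $V$ are recomputed when needed and are not stored. Thus FD retains $S(\Lambda/\varepsilon)^{O(1)}$ words. For fixed $\varepsilon$ a decision takes time quasi-polynomial in $k$.

## 4 Main Results and Analysis

**Definition 4.1** *A* Markov source *is a time-homogeneous Markov chain on a finite or countable set of pages, with any initial distribution. A* finite-state source *is an irreducible Markov chain $U_t$ on $S$ states, observed by all algorithms, together with a map from states to pages. Its cover time $t_{\rm cov}$ is the largest, over starting states, of the expected time until every state has been visited after the start.*

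An irreducible chain on $N$ pages is a finite-state source with $S=N$. For a chain of order $\ell$, the states are the blocks of $\ell$ requests that occur.

Let $A_n$ be the number of faults of the algorithm under discussion on the first $n$ requests. Let $ON_n$ be that of an online algorithm that minimizes the expectation, knowing the source and $n$.

**Theorem 4.1** *There is an absolute constant $K_0$ such that SM satisfies*
$$E[A_n]\le K_0\,E[ON_n]$$
*for every $k$, every Markov source and every $n$. It uses $O(k\log^3(2k))$ words of memory and time polynomial in $k$ per request.*

**Theorem 4.2** *Let $0<\varepsilon\le1/2$, and run FD with a suitable constant multiple of $\varepsilon$. On every finite-state source it uses $S(\log(2k)/\varepsilon)^{O(1)}$ words, and for every $n$,*
$$E[A_n]\le(1+\varepsilon)E[ON_n]+t_{\rm cov}\,(\log(2k)/\varepsilon)^{O(1)} .$$

**Theorem 4.3** *Let $k\ge2$ and $N\ge10^5k$. Suppose a randomized caching algorithm retains at most $N/2000$ bits besides the contents of its cache. Then $\limsup_n E[A_n]/E[ON_n]>1.1$ for some irreducible Markov chain on a subset of the $N$ pages.*

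In the first two proofs we fix $n$ and take *ON* to be deterministic. We continue it by LRU after request $n$, which adds at most $k$ faults per phase. Its cache is denoted by $C^*$.

### The constant ratio

Call a phase *counted* if it is not the first and it begins by time $n$. We follow each counted phase to its end, even if that is later than $n$ or never comes. For such a phase, $i$ is its index in its window, $c$ is the number of faults of *ON* in it, and $Y$ is the final value of the counter.

**Lemma 4.1** *A phase has at most $R$ active rounds, and $Y\le2k$. Given the requests and the virtual cache, the expected number of loads in the phase, including the final reset, is $O(h+Y+\varphi(\sigma_i-1))$.*

**Proof.** We always have $0\le|C|-k\le h\le k$. At the start of an active round, therefore, $s+1\le y\le k$. By maximality of $s$, the current value of $Y$ is less than
$$\varphi(s+1)\le\min\{k,\ y(1+\ln k)\}.$$
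So $Y$ never exceeds $2k$. It is at least 1 after the first active round, and each further one multiplies it by at least $1+1/(1+\ln k)\ge e^{1/(2+\ln k)}$. Hence there are at most $(2+\ln k)\ln k+2\le R$ active rounds.

Each load of $C$, including those of the reset, brings in a new page or undoes an eviction. There are at most $h+Y$ of them.

In a round, the excess of $|C|$ over $k+2s$ is at most the number of loads in the round, plus $y$ if the round is active. By the second bound of Lemma 3.2, trimming the rounds adds at most $2(h+2Y)$.

The resulting schedule starts the phase with $k$ pages and exceeds $k$ by at most $2s$, for the last value of $s$. Trimming the phase adds at most $2\varphi(2s)\le4\varphi(s)\le4(\varphi(\sigma_i-1)+Y)$. ∎

For the analysis, define records as in Step 2 for *every* $v\in B$, continuing past the end of the window if necessary. Let $P_v(p,q)$ be the true probability that $p$ precedes $q$ in a record taken at $v$.

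Call $v$ *bad* for phase $i$ if $m_i\ge1$, its first $m_i$ records are eventually completed, and $P_v(\mu,\nu)>\tilde P_v(\mu,\nu)+1/5$ for some $\sigma_i$-spread $\mu,\nu$. These distributions range over all pages. It will therefore not matter that the contents of the cache depend on the records.

**Lemma 4.2** *Given the history up to the first request of the window, each $v\in B$ is bad for phase $i$ with probability $O(e^{-\gamma m_i})$.*

**Proof.** Write $m=m_i$ and $\sigma=\sigma_i$. We may assume $m\ge20$. The records of $v$ use disjoint stretches of transitions. By the strong Markov property, the probability that they are completed and take given values is at most the corresponding probability for $m$ independent records. So we may assume independence.

Let $\pi(p)$ be the probability that $p$ appears in a record, and let $\tilde\pi(p)$ be its empirical frequency. Then $\sum_p\pi(p)\le k+1$. Call $p$ *heavy* if $\pi(p)>1/100$, and *light* otherwise. There are $O(k)$ heavy pages.

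Suppose $P_v(p,q)-\tilde P_v(p,q)>1/10$. Then $p$ is heavy. Since $P_v(p,q)\le\pi(p)$ and $\tilde P_v(p,q)\ge\tilde\pi(p)-\tilde\pi(q)$, one of the following holds:

1. $q$ is also heavy;
2. $\pi(p)-\tilde\pi(p)>1/20$;
3. $q$ is light and $\tilde\pi(q)>1/20$.

Let $N_1$ count the offending pairs of heavy pages, $N_2$ the heavy pages satisfying item 2, and $N_3$ the pages satisfying item 3. For all $\sigma$-spread $\mu,\nu$,
$$P_v(\mu,\nu)-\tilde P_v(\mu,\nu)\le\frac1{10}+\frac{N_1}{\sigma^2}+\frac{N_2+N_3}{\sigma}.\tag{2}$$

Hoeffding's inequality gives $E[N_1]=O(k^2e^{-m/200})$ and $E[N_2]=O(ke^{-m/200})$. For light $q$ we have $20e\pi(q)<0.55$, so the Chernoff bound gives
$$\Pr(\tilde\pi(q)>1/20)\le(20e\pi(q))^{m/20}=O(\pi(q)e^{-m/200}).$$
Summing over $q$ gives $E[N_3]=O(ke^{-m/200})$.

Since $k/\sigma\le e^{\gamma m}$, the last two terms of (2) have expectation $O(e^{2\gamma m-m/200})=O(e^{-\gamma m})$. Markov's inequality finishes the proof. ∎

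An eviction in Step 4 is *good* if its marker is not bad. This is determined by the past, because the records in use are complete. Let $g$ be the number of good evictions in a phase.

**Lemma 4.3** *Summing over counted phases, $E[\sum g]\le\frac{10}3E[\sum(h+2c)]$.*

**Proof.** Let $W$ consist of the pages of the preceding phase and those requested so far in this one. Put $H=W\setminus C$ and $H^*=W\setminus C^*$, where *ON* has already served the current request. Just before any eviction,
$$|C|-k\ge\lfloor y/2\rfloor+1\ge s+1\ge\sigma_i,$$
so $|H^*|-|H|\ge\sigma_i$.

To each good eviction of a page $p$ we attach a *witness* $q$. The pair $(p,q)$ is *open* for as long as $p$ stays in $H\setminus H^*$ and $q$ has not been requested. All pairs close at the end of the phase.

Open pairs have distinct first entries. So, just before an eviction, at least
$$|H^*\setminus H|-|H\setminus H^*|\ge\sigma_i$$
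pages of $H^*\setminus H$ are not witnesses of open pairs. These pages lie in $C\setminus\{w\}$. Draw $q$ uniformly from them, independently of $p$.

Call the eviction *successful* if $p$ does not precede $q$ in the record at the current time. Both $p$ and $q$ have $\sigma_i$-spread distributions. By the Markov property, Lemma 3.1 and goodness, the conditional probability of success is at least $1-\frac12-\frac15=\frac3{10}$.

It remains to show that a phase has at most $h+2c$ successes. There are three cases.

- *The page $p$ is not requested again in the phase.* Then $p$ stays in $H$. Since $|H|\le h$, this occurs at most $h$ times.
- *The next request to $p$ is in the phase and is a fault of ON.* This occurs at most $c$ times.
- *The next request to $p$ is in the phase and is a hit for ON.* Then $p\in C^*$ from the eviction until that request, so $q\ne p$. The page $p$ appears in the record, so success means that $q$ is requested first. That request is a fault of *ON*, and the pair is open until then. No page is the witness of two open pairs, so this also occurs at most $c$ times. ∎

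Call a phase *regular* if $h\le k/20$ and at most $k/20$ pages of $B$ are bad for it. This depends only on the request sequence $X$.

**Lemma 4.4** *In a regular phase, $E[Y\mid X]\le h+8E[g\mid X]$.*

**Proof.** Call a page of $B$ *persistent* if it is requested in each of the phases $1,\dots,i-1$ of the window.

A record taken in phase $j$ is complete by the first request of phase $j+2$. Hence, for $r\le m_i$, the $r$th record of a persistent page is complete by the first request of phase $2r+1\le i$. So a persistent page has the $m_i$ records it needs.

A page that is requested in phase $i$ and is not persistent is new in one of the phases $1,\dots,i$. There are at most $k/20+h\le k/10$ such pages. A round with $\lfloor k/2\rfloor$ distinct pages therefore contains at least $\lfloor k/2\rfloor-3k/20\ge k/4$ pages that are persistent and not bad.

The virtual cache at the start of the phase depends only on $X$. Thus the existence of the $j$th active round, its location and its value $y$ are determined by $X$, by $w_1,\dots,w_{j-1}$, and by the earlier eviction coins of this phase. The marker $w_j$ is independent of all these, even though it may have been used in earlier phases.

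If the round reaches $\lfloor k/2\rfloor$ pages, it therefore has at least $y/2$ good evictions with probability at least $1/4$. At most one round of the phase falls short, and it has $y\le h$. Summing over $j$ proves the lemma. ∎

**Proof of Theorem 4.1.** Until the first phase ends, SM makes only compulsory faults. If there is a counted phase then $ON_n\ge k$, so the extended *ON* makes at most $2\,ON_n$ faults through the last counted phase. By (1),
$$\sum c\le2\,ON_n,\qquad\sum h\le4\,ON_n .$$

Let $\omega$ be the number of windows that open by time $n$. All but the last have $\sum h>k/20$, so $k\omega\le81\,ON_n$. Since $h\ge1$, a window has at most $k/20+1$ phases.

We have $\varphi(\sigma_i-1)\le ke^{-\gamma m_i}(1+\gamma m_i)$. When $m_i=M$, moreover, $\sigma_i=1$ and $e^{-\gamma m_i}\le1/k$. Hence
$$\sum_{i\le k/20+1}\varphi(\sigma_i-1)=O(k),\qquad\sum_{i\le k/20+1}e^{-\gamma m_i}=O(1).\tag{3}$$

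By Lemma 4.2, Markov's inequality and (3), each window has in expectation $O(1)$ phases with more than $k/20$ bad pages, given the history at its opening. These phases have $Y\le2k$. A phase with $h>k/20$ has $Y\le40h$. All other phases are regular. Lemmas 4.4 and 4.3 now give
$$E\Big[\sum Y\Big]=O\Big(E\Big[\sum h+\sum c+k\omega\Big]\Big)=O(E[ON_n]).$$

By Lemma 4.1 and (3), the counted phases cost $O(E[\sum h+\sum Y+k\omega])=O(E[ON_n])$ in expectation. ∎

### The ratio $1+\varepsilon$

We may assume that more than $k$ pages occur, since otherwise nothing is ever evicted. We condition on $U_1$ and consider the run after the last restart. The cap on the size of the tables is ignored until the end of the proof.

**Lemma 4.5** *The tables are independent. In each of them, for every $v$, $F(v)$ has exactly the distribution of a record taken at $v$. The lists of one table have expected total length at most $S(J+2)$ and are built in expected time at most $3(J+1)t_{\rm cov}$.*

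**Proof.** Every sweep begins at a stopping time in state $U_1$. So the tables are independent, and the sweeps of a table are independent given its ranks.

Ranks increase strictly along pointers, so $F(v)$ uses at most one list from each sweep. Each list comes from a fresh stretch of the chain that starts in the state where the previous stretch stopped. By the strong Markov property, the concatenation has the law of a run from $v$. Dependence among the lists of a single sweep plays no role.

Suppose $v$ has rank $j<J$, which has probability $2^{-j-1}$. Each further distinct state ends its list with probability $2^{-j-1}$, so the expected length is at most $2^{j+1}+1$. Rank $J$ contributes at most $2^{-J}(k+1)\le1$. The total is at most $J+2$ per state.

Finally, a sweep has to visit every state, see $k+1$ distinct pages, and return to $U_1$. Each step takes expected time at most $t_{\rm cov}$. ∎

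Let $t_0$ be the visit to $U_1$ in Step 2. From $t_0$ on, the states form a fresh copy of the source, independent of the tables. We run *ON* on this copy and bound the cost of FD on its first $n$ requests.

Fix an epoch. In the next two lemmas, expectations are conditional on the choice of the first epoch and on the copy up to this epoch's first request. Let $d\in[1,Lk]$ be the final value of $d_t$. A *strategy* is any online rule for making the decisions of Step 3. Its *payment* is the total of the prices and final payments over all groups.

**Lemma 4.6** *The expected payment of FD exceeds that of any strategy by at most $2\varepsilon E[d]$.*

**Proof.** Let $\bar Q(x,H')$ be the mean of $\Phi(x,H',\rho)$ over a true record $\rho$, with the tables held fixed. The function $\Phi(x,\cdot,\cdot)$ involves only tables reserved for later pairs. So for fixed $x$ and $H'$, given those tables, $Q-\bar Q$ is an average of $m$ independent centered variables.

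We next bound these variables. Removing a page from $H$ raises each price by 0 or 1, so
$$-|H|\le V(x,H)-V(x,\emptyset)\le0 .$$
Also $Q(x,\emptyset)=0$, so resigning shows that $V\le\Pi$. By induction $V\ge-2b$. Hence $|\Phi|\le\Pi$.

Now fix the labels and the entire copy of the source. This fixes the stages. After each decision there are at most $k+1$ possible times for the group's next one. All strategies together can therefore reach at most $T\cdot Lk\cdot(k+2)^D$ positions, each with at most $((L+1)k+1)^{2b}$ choices of $H'$. This is $e^{O(D\Lambda)}$ pairs in all, and they do not depend on the tables.

Let $\eta$ be the largest $|Q-\bar Q|$ over these pairs. By the maximal form of Hoeffding's inequality, the expectation of $\eta$ over the tables is $O(\Pi\sqrt{D\Lambda/m})\le\varepsilon/(TD)$. A strategy makes at most $TDd$ decisions, so summing over its decisions,
$$E\sum|Q-\bar Q|\le\varepsilon E[d].\tag{4}$$

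Let $\beta$ be the sum of $V(x,\emptyset)$ over the positions of all groups at the openings of all stages. It does not depend on the strategy. With $\rho$ the actual record at each decision, the definition of $\Phi$ gives the telescoping identity
$$\text{payment}-\beta=\sum\big[\text{price}+\Phi(x,H',\rho)-V(x,H)\big].$$

By the Markov property we may replace $\Phi$ by $\bar Q$ in expectation. By (4) we may then replace $\bar Q$ by $Q$, with error at most $\varepsilon E[d]$. The resulting terms are nonnegative for every strategy and zero for FD. ∎

Let $c$ be the number of faults of *ON* in the epoch. Let $c^-$ and $c^+$ be its numbers of faults in the phase preceding the epoch and in the last phase of the epoch.

**Lemma 4.7** *We have $d\le c+c^-$, and some strategy has expected payment at most $E[c+c^-+c^++2\varepsilon c+\varepsilon d]$.*

**Proof.** Put $H_t^*=W_t\setminus C_t^*$, so that $|H_t^*|\ge d_t$. A page of a phase that *ON* lacks at the end of that phase was evicted during it. So $H^*$ starts with at most $c^-$ pages, and it ends with at most $c^+$ pages of the last phase. Pages enter it only by evictions and leave it only when requested. Thus there are at most $c^-+c$ stays of pages in $H^*$, and in particular $d\le c^-+c$.

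Consider the following strategy. A group keeps its holes and, if it has fewer than $\kappa$, adds pages of $H_t^*$ from the group until it has $\kappa$. It resigns only if this is impossible, or at its $D$th decision.

Holes always lie in $H^*$. A stay is paid for at most once, except that a resignation releases up to $2b$ holes, which may be paid for again. With $r$ resignations, the payment is therefore at most
$$c^-+c+c^++2\Pi r .$$

Every decision of a group in a stage, other than the first, occurs at a fault of *ON* on a page of that group. So there are at most $c/(D-1)$ compulsory resignations, and they contribute at most $\varepsilon c$.

Any other resignation requires $G\ge2$ and a group with fewer than $(1-\delta)d_t/G$ pages of $H_t^*$. Fix the requests. The pair $(H_t^*,d_t)$ takes at most $c+d$ values, and these are independent of the labels. Since $d_t/G\ge b$, the Chernoff bound shows that such a shortage ever occurs with probability at most $(c+d)Lk\,e^{-\delta^2b/2}$.

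There are never more than $TLk$ resignations. So shortages contribute in expectation at most
$$2\Pi T(Lk)^2e^{-K_1\Lambda/2}(c+d)\le\varepsilon(c+d),$$
provided $K_1$ is large enough. ∎

**Proof of Theorem 4.2.** We first convert payments into loads. Since $d_t-G\kappa\le2\delta d$, throughout a phase with $r$ resignations we have
$$|C_t|-k\le a:=2\delta d+2br .$$

The untrimmed schedule has $k$ pages before the epoch and after the final reset, so its loads equal its removals. Removals before the reset are paid for by the prices $|H'\setminus H|$. The number of pages removed by the reset is $|C_t|-k$ plus the final payment.

Since $|C_t|\le(L+1)k$, Lemma 3.2 shows that trimming adds at most $4\Lambda a$ per phase. So it suffices to allow $5\Lambda a=10\Lambda\delta d+\Pi r$ per phase, and the term $\Pi r$ is already part of the payment. The expected number of loads in the epoch is thus at most the expected payment plus $10\varepsilon E[d]$. By Lemmas 4.6 and 4.7, this is at most
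$$(1+O(\varepsilon))\,E[c+c^-+c^+].$$

Sum over the epochs that open within the first $n$ requests of the copy. They end at most $L-1$ phases after the phase containing request $n$. Up to that point *ON* has made at most $ON_n+Lk$ faults. By the random choice of the first epoch, a given phase contributes to $c^-$ with probability at most $1/L$, and likewise to $c^+$. The phases before the first epoch cost $O(Lk)$. Hence
$$E[A_n]\le(1+O(\varepsilon))E[ON_n]+O(Lk)+E[t_0].$$
Here $k\le t_{\rm cov}$, and $E[t_0]\le t_{\rm cov}(\Lambda/\varepsilon)^{O(1)}$ by Lemma 4.5.

It remains to account for the cap. By Lemma 4.5 and Markov's inequality, it is exceeded with probability at most $\varepsilon/\Lambda$. This event is independent of the fresh copy, with $t_0$ defined as if there were no cap. MARKER makes at most $h(1+\ln k)$ expected faults in a phase with $h$ new pages [4]. By (1), it then costs at most $k+2\Lambda(t_0+ON_n)$. This adds at most $k+2\Lambda E[t_0]+2\varepsilon E[ON_n]$ to the bound. Rescaling $\varepsilon$ completes the proof. ∎

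### The lower bound

**Proof of Theorem 4.3.** Take $k$ *core* pages $a_0,a_1,f_1,\dots,f_{k-2}$. Assign a bit $\theta(r)$ to each of the other $N-k$ pages $r$. The source repeats *laps*
$$r,\ a_{\theta(r)},\ f_1,\dots,f_{k-2},$$
with $r$ chosen uniformly and independently in each lap. This is a Markov chain, irreducible on the pages that occur.

An algorithm that knows $\theta$ keeps all the $f_j$ and proceeds as follows.

- If it holds both $a_0$ and $a_1$ when $r$ arrives, it evicts $a_{1-\theta(r)}$.
- Otherwise it replaces the previous non-core page by $r$.
- On a fault at $a_{\theta(r)}$ it evicts $r$, and then holds both $a_0$ and $a_1$ again.

Let $\alpha$ be the fraction of ones in $\theta$. The faults on core pages form a renewal process with mean spacing
$$1+\frac{\alpha}{1-\alpha}+\frac{1-\alpha}{\alpha}\ge3$$
laps; if $\theta$ is constant, they stop altogether. So *ON* makes asymptotically at most $4/3$ faults per lap.

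Now choose $\theta$ uniformly at random, and consider the given algorithm. Let $\Gamma$ be its memory and cache before some lap. Then $\Gamma$ can be described in
$$\frac N{2000}+k\log_2\frac{eN}k\le\frac N{1000}$$
bits, and $r$ is independent of $(\Gamma,\theta)$. The request $r$ is a fault with probability at least $1-k/(N-k)>0.999$.

After $r$ is served, some core page is missing. Define a guess of $\theta(r)$: guess 0 if $a_1$ is missing, and guess 1 otherwise. A wrong guess forces a second fault in the lap. The guess depends only on $\Gamma$, $r$ and fresh coins.

The bits of $\theta$ are independent, so $\sum_rI(\theta(r);\Gamma)\le N/1000$. Let $p$ be the probability of a wrong guess and $\mathsf h$ the binary entropy. Pinsker's inequality, Fano's inequality and concavity give
$$\frac2{\ln2}\Big(\frac12-p\Big)^2\le1-\mathsf h(p)\le\frac N{1000(N-k)} .$$
Hence $p>0.48$, and every lap costs more than $1.47$ faults on average over $\theta$.

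There are finitely many $\theta$, so one of them has average cost at least $1.47$ per lap for infinitely many horizons. Since $1.47/(4/3)>1.1$, the theorem follows. ∎

## 5 Concluding Remarks and Further Work

For Markov sources, knowing the chain in advance is worth only a constant factor, even against an algorithm whose memory is nearly linear in the cache size. Bringing that factor close to one takes memory nearly linear in the number of pages, and no more.

Our results concern Markov and finite-state sources, and do not cover all the mixing sources of [14]. Some restriction is needed for a guarantee that is uniform in the horizon. Any finite string can begin a source of high enough order, and then the $\Omega(\log k)$ bound of [4] applies.

The constant in Theorem 4.1 is large, and we have not tried to optimize it. The best ratio attainable with memory independent of $N$ is a constant strictly above one, and it would be interesting to find its value. Two further questions remain. Can $O(k)$ words replace $O(k\log^3k)$, as they do for access graphs [5]? Can the memory bound of Theorem 4.2 be attained in polynomial time, with an additive term free of the cover time?
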